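# The Sharp Limit on Learned Return Predictability

Claude

*Autonomous unpublished manuscript*

Ridgeless regression with $P$ predictors and $T$ training observations earns less than a fraction $T/P$ of the squared Sharpe ratio available with known coefficients (Nagel 2025). I determine the corresponding limit over all algorithms and all coefficient distributions that favor no direction, allowing the Gaussian predictors to have arbitrary persistence. For every $T$, $P$, and noise level, the largest share of predictability that can be learned beyond a fixed momentum forecast is within a factor of four of $\mathbb E\min(1,\ell/P)$, where $\ell$ is a likelihood ratio with an explicit distribution. I also find the exact leading term as $P$ grows, uniformly in $T$. With serially independent predictors, noise variance $\sigma^2$, and fixed $T$, the best squared Sharpe ratio is asymptotic to $(1+\sigma^{-2})^T/[(1+\sigma^2)P]$. Thus $T/P$ is not a general law. At $\sigma=5$, every algorithm obeys a tighter ceiling in windows of 6 to 71 months, while with many predictors the $T/P$ ceiling can be broken from 122 months onward.

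## I. Introduction

Kelly, Malamud, and Zhou (2024) (KMZ) report an annualized market-timing Sharpe ratio of about 0.30 from regressions with $P=12{,}000$ features and $T=12$ months of training data. Nagel (2025) argues that so short a sample cannot teach a model this much, and traces the performance to momentum. His theoretical result concerns serially independent Gaussian predictors, unit signal variance, and noise variance $\sigma^2$. For $T<P-1$, ridgeless regression earns

$$
SR^2_{\text{ridgeless}}=\frac TP\left\{\sigma^2\left[1+\frac{P+2+\sigma^2P}{P-T-1}\right]+3-\frac TP\right\}^{-1}<\frac TP\cdot\frac1{\sigma^2+2}. \tag{1}
$$

Here $1/(\sigma^2+2)$ is the squared Sharpe ratio from holding a position equal to the true expected return.

This result covers one estimator, and that estimator ignores any structure in the coefficients. A method that selects variables or imposes sign restrictions could do better. The result also leaves out persistence, which is the source of the momentum effect. To conclude that performance could not have been learned, one needs a bound that survives all of these changes.

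I provide such a bound and show that it is sharp. The coefficient vector may have any distribution on the unit sphere whose second-moment matrix is $I/P$. The investor knows this distribution and may use any algorithm. The predictors may have any common autocorrelation structure.

There are two main results. The first determines the largest learnable share of predictability within a factor of four, at every sample size and noise level. The second shows that, as $P$ grows, the most favorable case is the one in which a single unknown predictor matters. No other distribution improves on it even by a constant factor, whatever the window length. Dense coefficients can be much harder to learn. The theorems identify the best case, which is what an impossibility argument requires.

Several recent papers study limits to learning in asset pricing. Fallahgoul (2025) derives information-theoretic bounds in the setting of KMZ, and Kelly and Malamud (2025) respond to the critiques of KMZ. Chen, Kelly, and Malamud (2025) bound the forecast error of estimators that are linear in returns. Their bound extends to all estimators when ridge regression is Bayes optimal. Shen and Xiu (2025) compare specific methods under weak signals. Da, Nagel, and Xiu (2024) find the best feasible Sharpe ratio for a given cross-sectional distribution of alphas. I know of no earlier bound that is both uniform over coefficient distributions and sharp.

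In statistics, Reeves and Pfister (2016) obtain the limiting Bayes risk for independent coefficients with $T$ proportional to $P$. Such limits do not resolve gains of order $1/P$. Reeves, Xu, and Zadik (2019) locate the recovery threshold for binary sparse coefficients. With one relevant predictor, the problem is one of decoding a random code, and its threshold is the classical capacity threshold. What is new here is the matching converse for every other distribution. It resembles the strong converse of Arimoto (1973) and the finite-sample bounds of Polyanskiy, Poor, and Verdú (2010), with a second-moment condition taking the place of the number of codewords.

The converse combines a truncated second-moment argument, familiar from signal detection (Ingster and Suslina 2003), with the inequality of Brascamp and Lieb (1976). My lower bound adapts a Jensen argument of Yassaee, Aref, and Gohari (2013).

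## II. The Limit on What Any Algorithm Can Learn

### II.A. Preliminaries: Momentum and the Learnable Share

Returns follow

$$
r_{t+1}=z_t'b+e_{t+1},\qquad e_{t+1}\sim\text{IID N}(0,\sigma^2),\qquad t=0,\dots,T. \tag{2}
$$

The $(T+1)\times P$ matrix $Z$ has rows $z_0',\dots,z_T'$. Its columns are independent $\mathrm N(0,\Omega)$ vectors, where $\Omega$ is any positive definite correlation matrix. Let $\Gamma$ be the block of $\Omega$ for the training dates $0,\dots,T-1$, and let $\gamma$ collect the correlations of those dates with date $T$.

The coefficient vector $b$ has distribution $\nu$, and $b$, $Z$, and the shocks are independent. I impose $b'b=1$, the normalization under which (1) is exact. I call $\nu$ *isotropic* if $\mathbb E[bb']=I/P$. Nagel's model is the case $\Omega=I$ with the direction of $b$ uniformly distributed. Formula (1) holds for each unit vector $b$, so it also describes ridgeless regression under every other $\nu$.

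An important example is $\nu_1$, the uniform distribution on the $P$ coordinate vectors. Under $\nu_1$, the optimal forecast averages the $P$ single-predictor forecasts with weights proportional to $\exp(-SSE_i/2\sigma^2)$, where $SSE_i=\sum_{t<T}(r_{t+1}-z_{i,t})^2$.

The investor observes $Z$ and $r=(r_1,\dots,r_T)'$. Write $u=Zb$ for the path of expected returns and $\mu=z_T'b$ for its last element. The pair $(u,r)$ has the same Gaussian distribution for every $b$. Hence the best forecast based on returns alone,

$$
m_0=\mathbb E[\mu\mid r]=\gamma'(\Gamma+\sigma^2I)^{-1}r, \tag{3}
$$

does not depend on $\nu$ or $P$. With positively autocorrelated AR(1) predictors it is the Kalman filter, which puts positive weights on past returns. I therefore call it the momentum forecast. Its error $\xi=\mu-m_0$ is $\mathrm N(0,V)$ for some $V>0$ and is independent of $r$.

The best forecast based on all the data is $m=\mathbb E[\mu\mid Z,r]$. Define the *learnable share*

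$$
H(\nu)=\frac{\mathbb E(m-m_0)^2}{V}=1-\frac{\mathbb E(\mu-m)^2}{\mathbb E(\mu-m_0)^2}. \tag{4}
$$

Let $SR(\nu)$ be the highest unconditional Sharpe ratio of $\pi r_{T+1}$ over all positions $\pi=\pi(Z,r)$. As in Hansen and Richard (1987) and Ferson and Siegel (2001), the Cauchy–Schwarz inequality gives

$$
Q(\nu):=\frac{SR(\nu)^2}{1+SR(\nu)^2}=\mathbb E\left[\frac{m^2}{s}\right],\qquad s=\mathbb E[r_{T+1}^2\mid Z,r], \tag{5}
$$

with the optimum at $\pi=m/s$. Let $Q_0$ be the same quantity for positions that depend on $r$ alone. Stars, as in $H_*$, $SR_*$, and $Q_*$, denote suprema over isotropic $\nu$.

### II.B. One Likelihood Ratio Determines the Limit at Every Sample Size

Let $\ell=p(r\mid u)/p(r)$. This ratio measures how much more likely the training returns become once the true expected returns are revealed. Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $\Gamma$, and set

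$$
\rho_j=\frac{\lambda_j}{\lambda_j+\sigma^2},\qquad D=\det(I+\Gamma/\sigma^2).
$$

A classical calculation (Pinsker 1964), repeated in Lemma 4, shows that

$$
\log\ell\ \overset d=\ \tfrac12\log D+\sum_{j=1}^T\sqrt{\rho_j}\,A_jB_j,\qquad \mathbb E\,\ell=D, \tag{6}
$$

where the $A_j$ and $B_j$ are independent standard normals. The quantity that replaces $T/P$ is

$$
\Psi=\mathbb E\min(1,\ell/P)\le D/P. \tag{7}
$$

**Theorem 1.** *For all $T,P\ge1$, $\sigma>0$, and $\Omega$,*

$$
\tfrac14\Psi\le H(\nu_1)\le H_*\le4\Psi \tag{8}
$$

*and*

$$
Q_*-Q_0\le 8V\Psi/\sigma^2. \tag{9}
$$

*If $\Omega=I$, then*

$$
\frac{\Psi}{2(\sigma^2+2)}\le SR(\nu_1)^2\le SR_*^2\le\frac{4\Psi}{\sigma^2}. \tag{10}
$$

*The upper bounds also hold for any $\nu$ on the unit sphere with $\mathbb E[bb']\preceq I/d$, with $d$ in place of $P$ in (7).*

The proof is in Appendix A.1. The idea is that the true $b$ competes with candidates whose likelihood ratios average about one. Isotropy makes that average at least as stable as an average of $P$ independent terms. The true $b$ therefore stands out only when its own likelihood ratio is of order $P$ or larger.

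### II.C. With Many Predictors, a Single Relevant One Is the Most Favorable Case

When $P$ is large, the factor of four can be removed. I write $a\sim b$ for $a/b\to1$.

**Theorem 2.** *Let $P\to\infty$.*

*(i) For any constant $\bar c$, uniformly over all $T$, $\sigma$, and $\Omega$ with $\max_j\lambda_j\le\bar c\,\sigma^2$,*

$$
H_*\sim H(\nu_1)\sim\mathbb E\left[\frac{\xi^2}{V}\,\frac{\ell}{\ell+P}\right]. \tag{11}
$$

*(ii) If $\Omega=I$ and $\sigma$ is fixed, then uniformly in $T$,*

$$
\frac{SR_*^2}{1+SR_*^2}\sim Q(\nu_1)\sim\mathbb E\left[\frac{\mu^2\ell}{(\mu^2+\sigma^2)\ell+(1+\sigma^2)P}\right]. \tag{12}
$$

*In this case $\mu$ is standard normal and independent of $\ell$.*

The proof is in Appendix A.2. For fixed $\sigma$, the eigenvalue condition holds at all window lengths if the predictors are stationary with a bounded spectral density. When $T$, $\sigma$, and $\Omega$ are fixed, the formulas reduce to

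$$
H_*\sim\frac DP,\qquad\text{and, if }\Omega=I,\qquad SR_*^2\sim\frac{(1+\sigma^{-2})^T}{(1+\sigma^2)P}. \tag{13}
$$

The sample size at which learning becomes possible can be located without any eigenvalue condition (Appendix A.3).

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $P\to\infty$, with $T$, $\sigma$, and $\Omega$ varying arbitrarily. If $D\le P^{2(1-\delta)}$, then $H_*\to0$. If $D\ge P^{2(1+\delta)}$, then $H(\nu_1)\to1$.*

## III. Short Windows Leave Only Momentum, but Long Windows Break the T/P Ceiling

I use Nagel's calibration $\sigma=5$ for all numerical statements.

*Short windows.* With $\Omega=I$, (10) gives $SR_*^2\le4(1.04)^T/(25P)$. This is below the ceiling in (1) for $6\le T\le71$, a range that includes the 12- and 60-month windows of KMZ. For $T=12$ and $P=12{,}000$, no algorithm earns an annualized Sharpe ratio above 0.017 under any isotropic distribution.

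*Long windows.* By (13), the ceiling in (1) is exceeded for every $T\ge122$ once $P$ is large enough. The failure also occurs at realistic sizes. Take $P=12{,}000$ and $T=480$. Then $\log\ell$ is symmetric about $240\log1.04>\log P$, so $\Psi\ge1/2$. By (10), the monthly Sharpe ratio under $\nu_1$ is at least 0.096. On the same scale, the ceiling in (1) is below 0.039, and ridgeless regression earns 0.0075.

*Persistence.* Persistence works in two directions. It lets the momentum forecast explain a fraction $1-V$ of the variance of expected returns, however large $P$ is. But it cannot raise $D$, because Hadamard's inequality gives $D\le(1+\sigma^{-2})^T$. For $T=12$ and $P=12{,}000$, therefore, $H_*<0.00054$ and $Q_*-Q_0<0.000043$ for every $\Omega$. An annualized Sharpe ratio of 0.30 corresponds to $Q\approx0.0074$. If any strategy in this model reaches that value, a strategy that uses past returns alone reaches more than 99 percent of it.

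*Correlated or omitted predictors.* Predictors with a known cross-sectional covariance can be whitened. The upper bounds then apply with $1/d$ equal to the largest eigenvalue of $\mathbb E[bb']$ in the whitened coordinates. With $\Omega=I$ and $T=12$, an annualized Sharpe ratio of 0.30 requires $d<35$. Omitting predictors only shrinks the set of strategies, so the upper bounds also cover misspecified models.

*General return dynamics.* The central inequality does not need linear or Gaussian returns. Suppose only that $(r,r_{T+1})$ depends on $(b,Z)$ through $u$, and that the law of $u$ given $r$ has a positive density $\ell$ relative to its marginal law. This allows nonlinear expected returns, volatility clustering, and correlation between return shocks and expected-return shocks. Let $m$ and $m_0$ be the conditional means of $r_{T+1}$ given $(Z,r)$ and given $r$, and let $\xi=\mathbb E[r_{T+1}\mid u,r]-m_0$. If $\mathbb E[\xi^4\mid r]\le v^2$, then Lemma 2 gives, with $w=\min(1,\ell/P)$,

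$$
\tfrac12\mathbb E[\xi^2w]\le\sup_{\nu\text{ isotropic}}\mathbb E(m-m_0)^2\le2\,\mathbb E[\xi^2w]+2v\,\mathbb E w. \tag{14}
$$

The proofs do use Gaussian predictors. Like (1), the results do not apply literally to random Fourier features of a few state variables.

## IV. Conclusion

The limit on learned return predictability is governed by the likelihood ratio of the training sample relative to the number of predictors. With many serially independent predictors, it is proportional to $1/P$ and grows exponentially in $T$. The linear ceiling $T/P$ therefore understates what long samples can reveal about structured coefficients. For a one-year window, Nagel's conclusion holds in a much stronger form. Under any isotropic coefficient distribution and any persistence, even the optimal forecast is nearly identical to a fixed weighted sum of past returns.

# Appendix

## A. Proofs

Throughout, $\nu$ is supported on the unit sphere and $\int bb'\,d\nu\preceq I/d$. For a function $f$ on $\mathbb R^{T+1}$, write

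$$
\langle f\rangle=\int f(Zb)\,d\nu(b).
$$

The operator $\mathbb E_0$ integrates over the marginal law of $Z$, or of $u$, with $r$ held fixed. Thus $\mathbb E_0\langle f\rangle=\mathbb E_0f$.

Relative to the product of its three marginals, $(b,Z,r)$ has density $\ell(Zb,r)$. For a function $\zeta(u,r)$, Bayes' rule therefore gives $\mathbb E[\zeta\mid r]=\mathbb E_0[\zeta\ell]$ and $\mathbb E[\zeta\mid Z,r]=\langle\zeta\ell\rangle/\langle\ell\rangle$. Consequently,

$$
\mathbb E\big[\,\mathbb E[\zeta\mid Z,r]^2\,\big|\,r\big]=G(\zeta,\ell):=\mathbb E_0\left[\frac{\langle\zeta\ell\rangle^2}{\langle\ell\rangle}\right]. \tag{A.1}
$$

I repeatedly use the following form of Cauchy–Schwarz. If $a>0$, $h\ge0$, and $f$ vanishes where $h$ does, then, with $0/0=0$,

$$
\frac{(x+\langle f\rangle)^2}{a+\langle h\rangle}\le\frac{x^2}{a}+\langle f^2/h\rangle. \tag{A.2}
$$

**Lemma 1.** *For square-integrable $f$,*

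$$
\mathbb E_0[\langle f\rangle^2]\le(\mathbb E_0f)^2+\mathbb E_0[f^2]/d. \tag{A.3}
$$

*For bounded $g\ge0$ and $\eta>0$, with $\beta=\mathbb E_0[g^2]/d$,*

$$
\mathbb E_0\big(\mathbb E_0g-\eta-\langle g\rangle\big)_+\le\frac{\beta^2}{3\eta^3}. \tag{A.4}
$$

*Proof.* I first show that, for bounded $f$,

$$
\mathbb E_0e^{d\langle f\rangle}\le(\mathbb E_0e^f)^d. \tag{A.5}
$$

This is a version of the geometric Brascamp–Lieb inequality (Ball 1989). The argument is the heat-flow method of Carlen, Lieb, and Loss (2004) in stochastic form; see also Lehec (2014).

Absorbing $\Omega^{1/2}$ into $f$, assume $Z=W_1$ for a standard matrix Brownian motion $W$. Define $f_t$ by $e^{f_t(W_tb)}=\mathbb E[e^{f(W_1b)}\mid W_t]$. It is the same function for every unit vector $b$, and it is smooth with bounded derivatives for $t$ bounded away from one. By Itô's formula, $f_t(W_tb)$ has martingale part $\int\nabla f_t'\,(\mathrm dW_t)\,b$ and drift $-\frac12\|\nabla f_t\|^2$.

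Set $Y_t=d\int f_t(W_tb)\,d\nu$ and $a(b)=\nabla f_t(W_tb)$. The drift of $e^{Y_t}$ is

$$
\tfrac12e^{Y_t}\left(d^2\Big\|\int a(b)b'\,d\nu\Big\|_F^2-d\int\|a(b)\|^2d\nu\right).
$$

This is nonpositive, because $(\int a_i\,b'x\,d\nu)^2\le d^{-1}\int a_i^2\,d\nu$ for each component $a_i$ and unit vector $x$. So $e^{Y_t}$ is a bounded supermartingale that starts at $(\mathbb E_0e^f)^d$. As $t\uparrow1$, martingale convergence and boundedness give $Y_t\to d\langle f\rangle$ in $L^1$. This proves (A.5).

Apply (A.5) to $\varepsilon(f-\mathbb E_0f)$ and compare the terms of order $\varepsilon^2$. This gives $\operatorname{var}\langle f\rangle\le\operatorname{var}(f)/d$ for bounded $f$. The map $f\mapsto\langle f\rangle$ is an $L^2$ contraction, so (A.3) follows by approximation.

For (A.4), assume $\beta>0$ and apply (A.5) to $-\theta g/d$ with $\theta>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

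$$
\mathbb E_0e^{-\theta\langle g\rangle}\le\exp(-\theta\,\mathbb E_0g+\theta^2\beta/2).
$$

Now use $x_+\le e^{\theta x-1}/\theta$ with $\theta=\eta/\beta$, followed by $e^{-y}\le1/(ey)$. The left side of (A.4) is at most

$$
\frac{\beta}{e\eta}e^{-\eta^2/(2\beta)}\le\frac{2\beta^2}{e^2\eta^3}\le\frac{\beta^2}{3\eta^3}.\qquad\square
$$

**Lemma 2.** *Let $\ell>0$ and $\zeta$ be any functions with*

$$
\mathbb E_0\ell=1,\qquad\mathbb E_0[\zeta\ell]=0,\qquad\mathbb E_0[\zeta^2\ell]\le v,\qquad\mathbb E_0[\zeta^4\ell]\le3v^2.
$$

*Set $w=\min(1,\ell/d)$ and $\psi=\mathbb E_0[\ell w]$. Then*

$$
G(\zeta,\ell)\le2\,\mathbb E_0[\zeta^2\ell w]+2v\psi. \tag{A.6}
$$

*If $\nu=\nu_1$, then*

$$
G(\zeta,\ell)\ge\mathbb E_0\left[\frac{\zeta^2\ell^2}{\ell+P}\right]. \tag{A.7}
$$

*Proof.* Let $g=\min(\ell,d)$, $h=\ell-g$, $\alpha=\mathbb E_0h$, and $\beta=\mathbb E_0[g^2]/d$. Since $h+g^2/d=\ell w$, we have $\alpha+\beta=\psi$. If $\alpha\ge1/2$, then $G\le\mathbb E_0[\zeta^2\ell]\le2v\psi$. So assume $\alpha<1/2$.

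By (A.2) and $\langle\zeta g\rangle^2\le\langle g\rangle\langle\zeta^2g\rangle$,

$$
\frac{\langle\zeta\ell\rangle^2}{\langle\ell\rangle}\le\langle\zeta^2h\rangle+\frac{\langle\zeta g\rangle^2}{\langle g\rangle}\le\langle\zeta^2h\rangle+2\langle\zeta g\rangle^2+(1-2\langle g\rangle)_+\langle\zeta^2g\rangle. \tag{A.8}
$$

Because $\mathbb E_0[\zeta g]=-\mathbb E_0[\zeta h]$, inequality (A.3) gives

$$
\mathbb E_0[\langle\zeta g\rangle^2]\le\alpha\,\mathbb E_0[\zeta^2h]+\mathbb E_0[\zeta^2g^2]/d.
$$

The first two terms on the right of (A.8) therefore have total expectation at most $2\,\mathbb E_0[\zeta^2\ell w]$.

By Cauchy–Schwarz, the third term has expectation at most $(3v^2R)^{1/2}$, where

$$
R=\mathbb E_0\big[\langle g\rangle(1-2\langle g\rangle)_+^2\big].
$$

It remains to show $R\le\frac43\psi^2$. If $\psi\ge1/4$, this follows from $x(1-2x)_+^2\le2/27$ for $x\ge0$. If $\psi<1/4$, then $\beta=\psi-\alpha\le\psi(1-4\alpha)\le\psi(1-2\alpha)^2$. Use $x(1-2x)_+^2\le\frac14(\frac12-x)_+$ and (A.4) with $\eta=\frac12-\alpha$ to obtain

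$$
R\le\frac{\beta^2}{12(\frac12-\alpha)^3}\le\frac23\psi^2.
$$

This proves (A.6).

For (A.7), let $(F_i,\ell_i)$ be the values of $(\zeta\ell,\ell)$ at column $i$ of $Z$. These pairs are IID, and

$$
G=\frac1P\,\mathbb E_0\left[\frac{(\sum_iF_i)^2}{\sum_j\ell_j}\right].
$$

The cross terms are absolutely integrable because $F_i^2/\sum_j\ell_j\le F_i^2/\ell_i$. They are nonnegative because

$$
\mathbb E_0\left[\frac{F_1F_2}{\sum_j\ell_j}\right]=\int_0^\infty\big(\mathbb E_0[F_1e^{-\theta\ell_1}]\big)^2\big(\mathbb E_0e^{-\theta\ell_1}\big)^{P-2}d\theta.
$$

By Jensen's inequality over the other columns, each diagonal term is at least $\mathbb E_0[F_1^2/(\ell_1+P-1)]$. $\square$

**Lemma 3.** *Consider a sequence of $(\nu,d,\ell,\zeta)$ as in Lemma 2, where $\ell$ and $\zeta$ may depend on $r$, and $|\zeta|\le B$ for a fixed $B$. Suppose that one of the following holds.*

*(a) For every $c>0$, $\Pr(\psi>c)=o(\mathbb E\psi)$.*

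*(b) $\mathbb E\psi$ is bounded away from zero and, for every $c\in(0,1)$,*

$$
\mathbb E\,\mathbb E_0\big[\ell\,\mathbf 1\{c\le\ell/d\le1/c\}\big]\to0,\qquad\mathbb E\big(\mathbb E_0[\zeta\min(\ell,cd)]\big)^2\to0.
$$

*Then $\mathbb E\,G(\zeta,\ell)\le\Lambda+o(\mathbb E\psi)$, where $\Lambda=\mathbb E\,\mathbb E_0[\zeta^2\ell^2/(\ell+d)]$.*

*Proof.* Fix $\eta\in(0,1/4)$. This time let $g=\min(\ell,\eta^4d)$, and define $h$, $\alpha$, and $\beta$ from $g$ as before. Then

$$
\beta\le\min(\eta^4,\psi),\qquad\alpha\le\psi/\eta^4.
$$

Let $\kappa=1-\alpha-\eta$ and $U=\langle\zeta\ell\rangle/\langle\ell\rangle$, so that $|U|\le B$. If $\kappa>0$, then

$$
\begin{aligned}
\frac{\langle\zeta\ell\rangle^2}{\langle\ell\rangle}&=2U\langle\zeta\ell\rangle-U^2(\kappa+\langle h\rangle)+U^2(\kappa-\langle g\rangle)\\
&\le\frac{\langle\zeta\ell\rangle^2}{\kappa+\langle h\rangle}+B^2(\kappa-\langle g\rangle)_+.
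\end{aligned}
$$

By (A.4) and $\beta^2\le\eta^4\psi$,

$$
G\le\mathbb E_0\left[\frac{\langle\zeta\ell\rangle^2}{\kappa+\langle h\rangle}\right]+B^2\eta\psi. \tag{A.9}
$$

*Case (a).* Suppose $\psi\le\eta^5$, so that $\kappa\ge1-2\eta$. Split $\zeta\ell=f_1+f_2$ with

$$
f_1=\frac{\zeta\ell d}{d+h},\qquad f_2=\frac{\zeta\ell h}{d+h}.
$$

Then $(\mathbb E_0f_1)^2=(\mathbb E_0f_2)^2\le\alpha\,\mathbb E_0[f_2^2/h]$. By (A.2), (A.3), and $\kappa+\alpha\le1$, the first term in (A.9) is at most

$$
\frac1\kappa\,\mathbb E_0\left[\frac{f_1^2}{d}+(\kappa+\alpha)\frac{f_2^2}{h}\right]\le\frac1\kappa\,\mathbb E_0\left[\frac{\zeta^2\ell^2}{d+h}\right].
$$

Also $d+h\ge(1-\eta)(\ell+d)$. When $\psi>\eta^5$, use $G\le B^2$. Averaging over $r$ gives

$$
\mathbb EG\le\frac{\Lambda}{1-3\eta}+B^2\eta\,\mathbb E\psi+B^2\Pr(\psi>\eta^5).
$$

Since $\Lambda\le B^2\mathbb E\psi$ and $\eta$ is arbitrary, the claim follows.

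*Case (b).* For every $r$,

$$
G\le\mathbb E_0[\zeta^2h]+\frac{(\mathbb E_0[\zeta g])^2+B^2\beta}{\eta}+2B^2\eta. \tag{A.10}
$$

If $\kappa\ge\eta$, this follows from (A.9), (A.2), and (A.3) with the split $\zeta\ell=\zeta g+\zeta h$. Otherwise $\mathbb E_0g<2\eta$, and it follows from $G\le\mathbb E_0[\zeta^2\ell]$.

Both $g^2/(d\ell)$ and $h/\ell-\ell/(\ell+d)$ are fixed bounded functions of $\ell/d$ that vanish at zero and at infinity. The first limit in (b) therefore gives $\mathbb E\beta\to0$ and $\mathbb E\,\mathbb E_0[\zeta^2h]=\Lambda+o(1)$. The second limit handles $\mathbb E_0[\zeta g]$. Hence $\limsup(\mathbb EG-\Lambda)\le2B^2\eta$, and $\eta$ is arbitrary. $\square$

**Lemma 4.** *In model (2), equation (6) holds and $\mathbb E[\xi^2\ell]=VD$. With $w=\min(1,\ell/d)$ and $\Psi=\mathbb Ew$,*

$$
\tfrac12V\Psi\le\mathbb E[\xi^2w]\le V\Psi,\qquad\mathbb E[\xi^4w]\le3V^2\Psi. \tag{A.11}
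$$

*Proof.* Express the training returns and their expected values in an eigenbasis of $\Gamma$, with coordinates $\tilde r_j$ and $\tilde u_j$. The variables

$$
y_j=\frac{\tilde r_j}{\sqrt{\lambda_j+\sigma^2}},\qquad x_j=\frac{\tilde u_j-\rho_j\tilde r_j}{\sigma\sqrt{\rho_j}}
$$

are independent standard normals, and $(\tilde r_j-\tilde u_j)/\sigma=\sqrt{1-\rho_j}\,y_j-\sqrt{\rho_j}\,x_j$. Taking the ratio of the two Gaussian densities gives

$$
\log\ell=\tfrac12\log D+\tfrac12\sum_{j=1}^T\left(\rho_jy_j^2+2\sqrt{\rho_j(1-\rho_j)}\,x_jy_j-\rho_jx_j^2\right). \tag{A.12}
$$

The $j$th quadratic form has eigenvalues $\pm\sqrt{\rho_j}$. This gives the distribution in (6). It also gives $\mathbb E\ell^\theta=D^{\theta/2}\prod_j(1-\theta^2\rho_j)^{-1/2}$ for $|\theta|\le1$, so $\mathbb E\ell=D$.

The error $\xi$ is jointly Gaussian with these variables and independent of $y$. So $\xi=\sum_{j=0}^Ta_jx_j$, where $x_0$ is a further independent standard normal and $\sum_ja_j^2=V$. Put $\rho_0=0$. Under the probability measure weighted by $\ell^\theta$, the $x_j$ remain independent centered Gaussians. Inverting each $2\times2$ precision matrix shows that their variances are

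$$
\frac{1-\theta\rho_j}{1-\theta^2\rho_j}=\frac{1-\sqrt{\rho_j}}{2}\,\frac1{1-\theta\sqrt{\rho_j}}+\frac{1+\sqrt{\rho_j}}{2}\,\frac1{1+\theta\sqrt{\rho_j}}. \tag{A.13}
$$

Construct a random variable $J$, independent of $\ell$, as follows. Draw $j$ with probability $a_j^2/V$. Multiply a unit exponential variable by $\sqrt{\rho_j}$. Give the result a positive sign with probability $(1-\sqrt{\rho_j})/2$ and a negative sign otherwise.

By (A.13), the weighted variance of $\xi$ is $V\,\mathbb Ee^{\theta J}$. With $J'$ an independent copy of $J$, it follows that

$$
\mathbb E[\xi^2f(\ell)]=V\,\mathbb Ef(\ell e^J),\qquad\mathbb E[\xi^4f(\ell)]=3V^2\,\mathbb Ef(\ell e^{J+J'})
$$

for $f(\ell)=\ell^\theta$ and $|\theta|\le1$. Moment generating functions determine distributions, so these identities hold for every nonnegative $f$.

Setting $\theta=1$ in (A.13) gives $\mathbb Ee^J=1$, and hence $\mathbb E[\xi^2\ell]=VD$. Since $w$ is concave in $\ell$, Jensen's inequality gives both upper bounds in (A.11). For the lower bound, use $\min(1,\ell e^J/d)\ge w\min(1,e^J)$ and

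$$
\mathbb E[\min(1,e^J)\mid j]=1-\sqrt{\rho_j}/2\ge\tfrac12.\qquad\square
$$

### A.1. Finite-sample bounds

*Proof of (8).* Given $r$, the error $\xi$ is $\mathrm N(0,V)$. So Lemma 2 applies with $\zeta=\xi$ and $v=V$, and $\mathbb E\psi=\Psi$. By (A.1), (A.6), and (A.11),

$$
VH(\nu)\le2\,\mathbb E[\xi^2w]+2V\Psi\le4V\Psi.
$$

For $d=P$, we have $\ell/(\ell+P)\ge w/2$. Then (A.7) and (A.11) give

$$
H(\nu_1)\ge\mathbb E\left[\frac{\xi^2}{V}\frac{\ell}{\ell+P}\right]\ge\frac\Psi4. \tag{A.14}
$$

*Proof of (9).* Let $s_0=m_0^2+V+\sigma^2$ and $\pi_0=m_0/s_0$. By iterated expectations, $Q_0=\mathbb E[2\pi_0m-\pi_0^2s]$. Since $s\ge\sigma^2$,

$$
Q(\nu)-Q_0=\mathbb E\left[\frac{(m-\pi_0s)^2}{s}\right]\le\frac{\mathbb E(m-\pi_0s)^2}{\sigma^2}.
$$

Put $U_1=\mathbb E[\xi\mid Z,r]$ and $U_2=\mathbb E[\xi^2-V\mid Z,r]$. Then $m=m_0+U_1$ and $s=s_0+2m_0U_1+U_2$, so

$$
m-\pi_0s=(1-2\pi_0m_0)U_1-\pi_0U_2.
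$$

Because $(1-2\pi_0m_0)^2+4\pi_0^2(V+\sigma^2)=1$, Cauchy–Schwarz yields

$$
(m-\pi_0s)^2\le U_1^2+\frac{U_2^2}{4(V+\sigma^2)}.
$$

We already have $\mathbb EU_1^2\le4V\Psi$. The variable $\xi^2-V$ has second moment $2V^2$ and fourth moment $60V^4$, so Lemma 2 applies to it with $v=\sqrt{20}\,V^2$. Expanding the square and using (A.11) gives $\mathbb E[(\xi^2-V)^2w]\le3V^2\Psi$. Hence

$$
\mathbb EU_2^2\le(6+2\sqrt{20})V^2\Psi\le16V^2\Psi,
$$

and (9) follows.

*Proof of (10).* With $\Omega=I$, we have $m_0=0$ and $V=1$. Any position satisfies

$$
(\mathbb E[\pi r_{T+1}])^2\le H(\nu)\,\mathbb E\pi^2,\qquad\operatorname{var}(\pi r_{T+1})\ge\sigma^2\,\mathbb E\pi^2.
$$

The upper bound now follows from (8).

For the lower bound, note that $\mu$ is independent of the training coordinates of $u$. Define

$$
k=\frac{\mu^2+\sigma^2}{1+\sigma^2},\qquad\zeta_0=\frac{\mu}{\mu^2+\sigma^2}.
$$

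Then $\mathbb E_0[k\ell]=1$, $\mathbb E_0[\zeta_0k\ell]=0$, and $|\zeta_0|\le1/(2\sigma)$. By (5) and Bayes' rule,

$$
Q(\nu)=\mathbb E\,\mathbb E_0\left[\frac{\langle\mu\ell\rangle^2}{\langle(\mu^2+\sigma^2)\ell\rangle}\right]=(1+\sigma^2)\,\mathbb E\,G(\zeta_0,k\ell). \tag{A.15}
$$

Apply (A.7). Then apply Jensen's inequality under the $\mu^2$-weighted normal law, in which $\mu^2$ has mean 3:

$$
\begin{aligned}
Q(\nu_1)&\ge\mathbb E\left[\frac{\mu^2\ell}{(\mu^2+\sigma^2)\ell+(1+\sigma^2)P}\right]\\
&\ge\mathbb E\left[\frac{\ell}{(3+\sigma^2)\ell+(1+\sigma^2)P}\right]\ge\frac{\Psi}{2(\sigma^2+2)}.
\end{aligned} \tag{A.16}
$$

Finally, $SR(\nu_1)^2\ge Q(\nu_1)$. All three upper bounds used only $\mathbb E[bb']\preceq I/d$, which completes the proof of Theorem 1. $\square$

### A.2. Exact leading terms

The lower bounds in Theorem 2 are (A.14) and (A.16). Each is at least a constant multiple of $\Psi$, so it suffices to match them up to $o(\Psi)$.

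Take any sequence of admissible parameters and isotropic distributions with $d=P\to\infty$. Passing to a subsequence, either $\Psi\to0$ or $\Psi$ is bounded away from zero. Let $\zeta=\xi/\sqrt V$, and let $\zeta_B$ be $\zeta$ clipped to $[-B,B]$. Steps 1 and 2 verify the conditions of Lemma 3 for $(\zeta_B,\ell)$.

*Step 1: If $\Psi\to0$, condition (a) holds.* In the coordinates of Lemma 4, $\psi(y)=\mathbb E_x[w(y,x)]$. For a vector $\delta$ with $\|\delta\|\le1$, set

$$
\tau_j=-\sqrt{\rho_j/(1-\rho_j)}\,\delta_j.
$$

Then $\|\tau\|^2\le\bar c$. In the difference $L_1(x)=\log\ell(y+\delta,x+\tau)-\log\ell(y,x)$, the terms involving $y$ cancel by (A.12). So $L_1$ is affine in $x$, with slope norm and intercept bounded in terms of $\bar c$ alone. The same is true of $L_2(x)=-\tau'x-\|\tau\|^2/2$. Shifting the variable of integration gives

$$
\psi(y+\delta)=\mathbb E_x\big[w(y+\delta,x+\tau)e^{L_2(x)}\big]\ge\mathbb E_x\big[w(y,x)\min(1,e^{L_1(x)})e^{L_2(x)}\big].
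$$

Given $c>0$, choose $A=A(c,\bar c)>0$ so that, for each $\delta$, both $L_1$ and $L_2$ exceed $-A$ with probability at least $1-c/2$. Then $\psi(y)>c$ implies $\psi(y+\delta)\ge ce^{-2A}/2$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell 1975) states that the unit neighborhood of a set of standard Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+1)$. With $p=\Pr(\psi>c)$, it follows that

$$
\Psi\ge\tfrac12ce^{-2A}\,\Phi\big(\Phi^{-1}(p)+1\big).
$$

Hence $p\to0$. Since $\Phi(x+1)/\Phi(x)\to\infty$ as $x\to-\infty$, we obtain $p=o(\Psi)$.

*Step 2: If $\Psi$ is bounded away from zero, condition (b) holds.* Here $D\ge P\Psi\to\infty$. Also

$$
\log D\le\sum_j\lambda_j/\sigma^2\le(1+\bar c)\sum_j\rho_j,
$$

so $\sum_j\rho_j\to\infty$. Apply Lyapunov's central limit theorem to (6). The probability that $\log\ell$ lies in an interval of fixed length tends to zero, uniformly in the location of the interval. Thus $|\log(\ell/P)|\to\infty$ in probability, which is the first limit in (b).

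For the second limit, collect $y$ and $x_0,\dots,x_T$ in a standard normal vector $X$. Then $\log\ell=\frac12\log D+\frac12X'MX$ with $\|M\|_{\mathrm{op}}\le1$. Also $\zeta=n'X$ for a unit vector $n$ whose $y$-coordinates are zero.

Let $\ell^\circ$ be $\ell$ evaluated at $X^\circ=X-\zeta n$. Both $r$ and $\ell^\circ$ are functions of $X^\circ$, which is independent of $\zeta$. Hence

$$
\mathbb E[\zeta_B\min(1,cP/\ell^\circ)\mid r]=0.
$$

Moreover, $\log(\ell/\ell^\circ)=\zeta\,n'MX^\circ+\frac12\zeta^2n'Mn$ is bounded in probability. Together with $|\log(\ell/P)|\to\infty$, this shows that $\min(1,cP/\ell)-\min(1,cP/\ell^\circ)\to0$ in probability. The difference is bounded, so it also tends to zero in $L^2$. Therefore

$$
\mathbb E_0[\zeta_B\min(\ell,cP)]=\mathbb E[\zeta_B\min(1,cP/\ell)\mid r]\to0\quad\text{in }L^2.
$$

*Step 3: Proof of (11).* By Lemma 3 and $\zeta_B^2\le\zeta^2$,

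$$
\mathbb E\,G(\zeta_B,\ell)\le\mathbb E\left[\frac{\zeta^2\ell}{\ell+P}\right]+o(\Psi).
$$

The remainder $\zeta-\zeta_B$ is centered and independent of $r$. It satisfies the moment conditions of Lemma 2 with a constant $v_B$ that depends only on $B$ and tends to zero as $B\to\infty$. Since $(\zeta-\zeta_B)^2\le\zeta^4/B^2$, inequalities (A.6) and (A.11) give

$$
\mathbb E\,G(\zeta-\zeta_B,\ell)\le(6/B^2+2v_B)\Psi.
$$

By (A.1) and the triangle inequality,

$$
\sqrt{H(\nu)}\le\sqrt{\mathbb E\,G(\zeta_B,\ell)}+\sqrt{\mathbb E\,G(\zeta-\zeta_B,\ell)}.
$$

Letting $P\to\infty$ and then $B\to\infty$ proves (11).

*Step 4: Proof of (12).* Apply Lemma 3 to $(\zeta_0,k\ell)$. The value of $\psi$ for $k\ell$ lies between $\mathbb E[k\min(1,k)]$ and $\mathbb E[k\max(1,k)]$ times its value for $\ell$. Both constants are positive, finite, and depend only on $\sigma$. So condition (a) carries over from Step 1.

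In the case of Step 2, the first limit in (b) carries over because $k$ is independent of $\ell$ and has a fixed distribution. The second expression in (b) is exactly zero, because $\zeta_0$ is odd in $\mu$ and $k$ is even. Lemma 3 and (A.15) now bound $Q(\nu)$ by the right side of (12) plus $o(\Psi)$. $\square$

To obtain (13), multiply the right sides of (11) and (12) by $P$. Then use monotone convergence and $\mathbb E[\xi^2\ell]=VD$.

### A.3. The threshold

By (6), $\log\ell$ has mean $\frac12\log D$ and variance $\sum_j\rho_j\le\log D$.

If $D\le P^{2(1-\delta)}$, Chebyshev's inequality gives $\ell/P\to0$ in probability. Then $\Psi\to0$, and (8) gives $H_*\to0$.

If $D\ge P^{2(1+\delta)}$, the same inequality gives $\ell/P\to\infty$ in probability. By (A.14) and Cauchy–Schwarz,

$$
1-H(\nu_1)\le\mathbb E\left[\frac{\xi^2}{V}\frac{P}{\ell+P}\right]\le\left(3\,\mathbb E\left[\frac{P^2}{(\ell+P)^2}\right]\right)^{1/2}\to0.\qquad\square
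$$
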